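# How Stable Can the Width of a Distribution-Free Confidence Interval for the Median Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The order-statistic interval for a median is valid for every distribution and every sample size. Suppose the distribution function is linear at the median, with positive slope, up to a quadratic error. The ratio of the width of this interval to that of the oracle Wald interval then tends to one, with fluctuations of order $n^{-1/4}$. We show that finite-sample validity does not force fluctuations of this size. We construct an interval with the same coverage guarantee whose width ratio is $1+O_P(n^{-1/3})$, and we prove that no distribution-free interval has a smaller order of worst-case root mean square error over this class. The optimal tail is also identified. For $(\log n)^{2/3}n^{-1/3}\ll\varepsilon\ll1$, the least worst-case probability that the ratio differs from one by more than $\varepsilon$ is $\exp\{-(4\sqrt2/3+o(1))\sqrt n\,\varepsilon^{3/2}\}$, at every fixed confidence level. Finally, when the density has a power-law pole at the median and the confidence level exceeds one half, the width ratio of a distribution-free interval can never converge to a constant.

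## 1 Introduction

Let $X_1,\dots,X_n$ be observations with median $\theta_0$. We call a non-empty, possibly randomized interval *distribution-free* if, under i.i.d. sampling from any distribution, it covers each median with probability at least $1-\alpha$. The classical example inverts the sign test and has two order statistics as its endpoints (Scheffé and Tukey, 1945).

Paul and Kuchibhotla (2024) compare this interval with the oracle Wald interval, which knows the local behaviour of the distribution function $F$. Their main example of a regular model is the class $\mathcal F=\mathcal F(M,C,\eta)$ of all $F$ such that, for some $\theta_0$,
$$|F(\theta_0+y)-\tfrac12-My|\le Cy^2\qquad\text{for }|y|<\eta. \tag{1}$$
Here $M,C,\eta>0$. Write $z=z_{\alpha/2}$ for the upper $\alpha/2$ normal quantile. The width ratio of an interval $\widehat{\mathrm{CI}}$ is
$$\mathrm{WR}=\frac{\mathrm{Width}(\widehat{\mathrm{CI}})}{z/(M\sqrt n)}.$$
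Their Theorem 2 shows that the order-statistic interval has $|\mathrm{WR}-1|=O(n^{-1/4}\log n)$ with probability at least $1-6n^{-2}$. The exponent is correct for that interval: its width is a sum of about $z\sqrt n$ spacings, so $n^{1/4}(\mathrm{WR}-1)$ converges to $N(0,1/z)$.

One might expect every distribution-free interval to fluctuate this much. A relative dip of size $n^{-1/4}$ in the density, confined to the span of the interval, cannot be reliably detected, and the interval must cover whether or not the dip is there. This argument misses one freedom. The level $\alpha$ can be divided unequally between the two tails, in a way that follows the local spacings. We determine how much this freedom is worth. Put
$$c_*=4\sqrt2/3 .$$
Our contributions are the following.

1. We construct an interval with finite-sample coverage for all independent observations with a common median (Theorem 1). It uses none of $M,C,\eta$.
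2. Uniformly over $\mathcal F$, its width ratio is $1+O_P(n^{-1/3})$, and it obeys a tail bound with exponent arbitrarily close to $c_*\sqrt n\,\varepsilon^{3/2}$ for $n^{-1/3}\ll\varepsilon\ll1$ (Theorem 2).
3. We prove a lower bound over $\mathcal F$ for all distribution-free intervals, including those that know $M$ (Theorem 3). It matches the rate $n^{-1/3}$, and it matches the constant $c_*$ when $\varepsilon\gg(\log n)^{2/3}n^{-1/3}$. At probability $1-6n^{-2}$, the best possible bound on $|\mathrm{WR}-1|$ has order $(\log n)^{2/3}n^{-1/3}$.
4. Paul and Kuchibhotla found that the width ratio of the order-statistic interval has a random limit at a pole of the density. For $\alpha<1/2$, no distribution-free interval can have a constant limit there (Theorem 4).

**Organization.** Section 2 gives the interval and its coverage. Section 3 contains the upper and lower bounds on width, and Section 4 lists what remains open. The appendix reviews earlier work (Section S.1) and contains the proofs. Throughout, $\alpha\in(0,1)$ is fixed, $Z\sim N(0,1)$ has density $\phi$ and distribution function $\Phi=1-\bar\Phi$, and
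$$\nu=n^{-1/6},\qquad \sigma=2/\sqrt n,\qquad s_r=(2r-n)/\sqrt n .$$

## 2 A Recentred Confidence Interval for the Median

Let $x(\cdot)$ be the piecewise linear function with $x(s_r)=X_{(r)}$. Up to rounding, the order-statistic interval is $\{x(s):|s|\le z\}$. We replace $s$ by $s-b(s)$, where $b(s)$ is computed from the spacings near rank $s$. To pay for this shift, we use the critical value
$$c_n(b)=z_{(\alpha-\Delta_n(b))/2}\;e^{b^2/2},\qquad \Delta_n(b)=20\nu^2+\nu^{2/3}|b|^{4/3},$$
with $c_n(b)=\infty$ if $\Delta_n(b)\ge\alpha$.

**Algorithm 1.** If $n\le(20/\alpha)^3$, return the order-statistic interval. Otherwise set $k=\lceil n^{2/3}\rceil$ and $T=\sigma k$.

1. For each window $[w,w+T]$, put
$$m_w=\frac{T}{x(w+T)-x(w)},\qquad V_w(s)=m_wx'(s)-1 .$$
If $x$ is constant on the window, put $V_w=0$.
2. Call $\lambda>0$ *feasible* if the solution of
$$b'=\lambda-V_w-\tfrac12b^2,\qquad b(w)=\sqrt{2\lambda}, \tag{2}$$
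stays above $-\sqrt{2\lambda}$ throughout the window. Let $\lambda_w$ be the least feasible element of $\{1/n,2/n,\dots\}$, and let $b_w$ be the corresponding solution.
3. Average over the windows that contain $s$:
$$b(s)=\frac1T\int_{s-T}^{s}b_w(s)\,dw .$$
4. Take the smallest closed interval containing
$$\{x(s):\ |s|\le T,\ |s-b(s)|\le c_n(b(s))+\sigma\},$$
or the point $x(0)$ if this set is empty. If it is shorter than $2z\{x(T)-x(0)\}/T$, extend it symmetrically to that length. Return the result.

When $|b|\le\sqrt{2\lambda}$ we have $b'\ge-V_w$, and when $b\ge\sqrt{2\lambda}$ we have $b'\le -V_w$. Since $\int|V_w|\le2T$, every $\lambda>2T^2$ is feasible and the functions $b_w$ are uniformly bounded. The algorithm is therefore well defined. It is equivariant under shifts and positive rescalings of the data.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent, each with median $\theta_0$. For every $n\ge1$, the interval of Algorithm 1 contains $\theta_0$ with probability at least $1-\alpha$.*

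**Outline of the proof.** The shift used at $\theta_0$ depends only on the $k+1$ nearest observations on each side of $\theta_0$. These can be found by revealing about $4k$ of the $n$ signs. The other signs remain independent and fair, so the sign statistic is almost independent of the shift. The term $\Delta_n$ covers the remaining dependence. See Section S.3.

**Remark 1 (Role of the differential equation).** Equation (2) can be written as $m_wx'=(s-b)'-b^2/2+\lambda$. Across the accepted range, $s-b$ increases by about $2z(1+b^2/2)$. On integrating, the two terms in $b^2$ nearly cancel, and the width is about $2z(1+\lambda)/m_w$. The individual spacings no longer appear.

## 3 Width Analysis

### 3.1 Optimal stability under standard assumptions

**Theorem 2.** *For every $\iota\in(0,1)$ there is $A=A(\iota,\alpha,M,C,\eta)$ such that, whenever $An^{-1/3}\le\varepsilon\le1/A$, the interval of Algorithm 1 applied to i.i.d. data satisfies*
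$$\sup_{F\in\mathcal F}\mathbb P_F(|\mathrm{WR}-1|>\varepsilon)\le\exp\{-(1-\iota)\,c_*\sqrt n\,\varepsilon^{3/2}\}.$$

The interval does not depend on $\varepsilon$ or $\iota$, so one procedure attains the bound over the whole range. The next result is the converse.

**Theorem 3.** *Suppose $M\eta\le1/4$. For every $\iota\in(0,1)$ and $p>1$ there is $A=A(\iota,p,\alpha,M,C,\eta)$ such that, whenever $An^{-1/3}\le\varepsilon\le1/A$, every distribution-free interval satisfies*
$$\sup_{F\in\mathcal F}\mathbb E_F\big[\min\{(\mathrm{WR}-1-\varepsilon)_+,1\}^p\big]\ \ge\ \Big(\frac\varepsilon A\Big)^{p}\exp\Big\{-(1+\iota)\frac{p}{p-1}\,c_*\sqrt n\,\varepsilon^{3/2}\Big\}.$$
*In particular, the right side is a lower bound for $\sup_{F\in\mathcal F}\mathbb P_F(\mathrm{WR}>1+\varepsilon)$.*

The interval in Theorem 3 may depend on $M$, and only excess width is counted. The bound therefore measures the cost of distribution-free validity, separately from the cost of estimating the density.

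**Outline of the proofs.** Both theorems rest on one extremal function,
$$v(t)=2\varepsilon\,\mathrm{sech}^2\big(t\sqrt{\varepsilon/2}\big),\qquad \int v^2=4c_*\varepsilon^{3/2}.$$
For Theorem 2, we show that a potential needs at least this much energy to drive (2), with $\lambda=\varepsilon$, from $\sqrt{2\varepsilon}$ to $-\sqrt{2\varepsilon}$. For Theorem 3, we lower the density by the factor $1-v$ and move the median across the dip. A chain of two-point tests then forces an excess width of $\varepsilon$. In both directions, the logarithmic cost for the sample to imitate the dip is $(\sqrt n/4)\int v^2=c_*\sqrt n\,\varepsilon^{3/2}$. See Sections S.4 and S.5.

Let $\varepsilon_n^*(\beta)$ be the infimum of those $\varepsilon$ for which some distribution-free interval has $\sup_{F\in\mathcal F}\mathbb P_F(|\mathrm{WR}-1|>\varepsilon)\le\beta$.

**Corollary 1.** *Suppose $M\eta\le1/4$, and let $n\to\infty$. Algorithm 1 attains each of the following upper bounds.*

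*(a) With the infimum taken over distribution-free intervals,*
$$\inf\ \sup_{F\in\mathcal F}\big(\mathbb E_F\min\{|\mathrm{WR}-1|,1\}^2\big)^{1/2}\asymp n^{-1/3}.$$

*(b) If $\log n\ll\log(1/\beta_n)\ll\sqrt n$, then*
$$\varepsilon_n^*(\beta_n)\sim\Big(\frac{9\log^2(1/\beta_n)}{32\,n}\Big)^{1/3}.$$

*(c) If $\beta_n=n^{-\kappa+o(1)}$ with $\kappa>1/3$, then*
$$\big(\sqrt\kappa-3^{-1/2}\big)^{4/3}-o(1)\ \le\ \varepsilon_n^*(\beta_n)\Big(\frac{32\,n}{9\log^2n}\Big)^{1/3}\le\ \kappa^{2/3}+o(1).$$

**Remark 2 (Generalized HulC).** The generalized HulC of Paul and Kuchibhotla splits $N$ observations into $B$ equal blocks and applies the order-statistic interval to the block estimators $\hat\theta_j$. If these estimators are independent and exactly median unbiased, Algorithm 1 can be used instead, by Theorem 1. Suppose also that the variables $\sqrt{N/B}(\hat\theta_j-\theta_0)$ have a common law in $\mathcal F((2\pi)^{-1/2},C,\eta)$, with $C,\eta$ fixed. Theorem 2 then gives a width of $\sqrt{\pi/2}\,\{1+O_P(B^{-1/3})\}$ times the Wald width $2z/\sqrt N$. The order-statistic version has $B^{-1/4}$ in place of $B^{-1/3}$.

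### 3.2 An obstruction under non-standard assumptions

Now let $F$ be continuous, with
$$F(\theta_0+y)-\tfrac12\sim M|y|^\rho\,\mathrm{sgn}(y)\qquad\text{as }y\to0. \tag{3}$$
Define $\mathrm{WR}$ relative to the oracle width $2\{z/(2M\sqrt n)\}^{1/\rho}$. Under a quantitative form of (3), Theorem 3 of Paul and Kuchibhotla shows that the width ratio of the order-statistic interval has a non-degenerate limit when $\rho\ne1$. For $\rho>1$ that limit is at most one, so a user who knows $(\rho,M)$ can obtain $\mathrm{WR}\to1$ by lengthening the interval. For $\rho<1$, even full knowledge of $F$ does not help.

**Theorem 4.** *Let $\alpha<1/2$, and let $F$ be continuous and satisfy (3) with $0<\rho<1$. Every sequence of distribution-free intervals satisfies*
$$\liminf_{n\to\infty}\mathbb P_F(\mathrm{WR}>a)>0\qquad\text{for every }a<\infty.$$
*Hence every limit law of $\mathrm{WR}$ has unbounded support.*

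## 4 Conclusions and Future Directions

Over the class (1), the $n^{-1/4}$ fluctuation is a feature of the order-statistic interval. What distribution-free validity itself imposes is the scale $n^{-1/3}$, with tail exponent $c_*\sqrt n\,\varepsilon^{3/2}$.

Three questions remain. First, the constants in Corollary 1(c) do not match, although their ratio tends to one as $\kappa\to\infty$. Second, Paul and Kuchibhotla also allow the remainder $C|y|^{1+\delta}$ in (1). Theorem 2 covers every $\delta\ge1$ by inclusion, but our lower bound concerns only $\delta=1$. Third, Algorithm 1 was designed for the proofs. Its allowance $\Delta_n$ is conservative, and it departs from the classical interval only at very large $n$. A version calibrated for moderate samples would be useful.

## References

Bell, K. L., Steinberg, Y., Ephraim, Y. and Van Trees, H. L. (1997). Extended Ziv–Zakai lower bound for vector parameter estimation. *IEEE Trans. Inform. Theory* 43.

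Benguria, R. and Loss, M. (2000). A simple proof of a theorem of Laptev and Weidl. *Math. Res. Lett.* 7.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9.

Bloch, D. A. and Gastwirth, J. L. (1968). On a simple estimate of the reciprocal of the density function. *Ann. Math. Statist.* 39.

Chen, S. X. and Hall, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. *Ann. Statist.* 21.

Guilbaud, O. (1979). Interval estimation of the median of a general distribution. *Scand. J. Statist.* 6.

Hall, P. and Sheather, S. J. (1988). On the distribution of a Studentized quantile. *J. Roy. Statist. Soc. B* 50.

Halperin, B. I. (1965). Green's functions for a particle in a one-dimensional random potential. *Phys. Rev.* 139.

He, E. (2027). How many observations does a confidence interval need? arXiv:2612.40279.

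Keller, J. B. (1961). Lower bounds and isoperimetric inequalities for eigenvalues of the Schrödinger equation. *J. Math. Phys.* 2.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25.

Paul, M. and Kuchibhotla, A. K. (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.

Peña, E. A. and Kim, T. (2019). Median confidence regions in a nonparametric model. *Electron. J. Stat.* 13.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Scheffé, H. and Tukey, J. W. (1945). Non-parametric estimation. I. Validation of order statistics. *Ann. Math. Statist.* 16.

Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105.

Zeytinoglu, M. and Mintz, M. (1984). Optimal fixed size confidence procedures for a restricted parameter space. *Ann. Statist.* 12.

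Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.

Ziv, J. and Zakai, M. (1969). Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* 15.

# Appendix

## S.1 Related Literature

The closest result is Theorem 2 of Paul and Kuchibhotla (2024). The normal limit for a sum of central spacings is classical; see Bloch and Gastwirth (1968). Guilbaud (1979) studies distribution-free intervals whose endpoints are averages of order statistics, and Peña and Kim (2019) study expected length within a family of equivariant regions. A small-sample conjecture of Paul and Kuchibhotla was recently proved by He (2027) and Zinovev (2026). We know of no earlier distribution-free interval with $\mathrm{WR}-1=o_P(n^{-1/4})$ over $\mathcal F$, and of no earlier lower bound at this order that covers all distribution-free intervals.

Stable widths are easy to obtain if coverage is required only asymptotically and under smoothness. The Studentized interval of Hall and Sheather (1988) uses of order $n^{2/3}$ spacings, and Chen and Hall (1993) smooth the sign statistic. Neither method has the guarantee of Theorem 1.

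Several ingredients of our proofs come from elsewhere.

- Letting the split of $\alpha$ vary with the tested value goes back to Pratt (1961). Yu and Hoff (2018) choose the split from independent data.
- Principal eigenvalues appear in second-order minimax theory in Levit (1980) and Bickel (1981). Zeytinoglu and Mintz (1984) treat fixed-width intervals for a bounded normal mean.
- The chain of two-point tests follows Ziv and Zakai (1969), in the weighted form of Bell et al. (1997).
- The $\mathrm{sech}^2$ potential solves the variational problem of Keller (1961). Our energy inequality is close to the Riccati argument of Benguria and Loss (2000).
- Riccati equations and tails with exponent $3/2$ are familiar for white-noise potentials (Halperin, 1965).

The forms of these ideas that we need are proved below.

## S.2 Auxiliary Results

**Lemma 1.** *For $a\in(0,1)$ and $b\in\mathbb R$, we have $\mathbb P(|Z-b|>z_{a/2}e^{b^2/2})\le a$.*

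*Proof.* Equality holds at $b=0$, and by symmetry we may take $b\ge0$. With $c=z_{a/2}e^{b^2/2}$,
$$\frac{d}{db}\mathbb P(|Z-b|\le c)=2\phi(c)e^{-b^2/2}\{bc\cosh(bc)-\sinh(bc)\}\ge0.\qquad\square$$

**Lemma 2.** *For $w>0$, $u_1,u_2\ge0$ and $y\in[-\infty,\infty]$,*
$$u_1^2\bar\Phi(w+y)+u_2^2\bar\Phi(w-y)\ \ge\ (u_1^2+u_2^2)\bar\Phi(w)-\frac{\phi(w)}{w}(u_1-u_2)^2 .$$

*Proof.* By continuity, assume $u_1,u_2>0$, and put $l=\log(u_1/u_2)$. The left side is minimized at $y=l/w$. After division by $u_1u_2$, this minimum and the right side become
$$f(l)=e^{l}\bar\Phi(w+l/w)+e^{-l}\bar\Phi(w-l/w),\qquad g(l)=2\bar\Phi(w)\cosh l-\frac{2\phi(w)}w(\cosh l-1).$$
Since $e^{\pm l}\phi(w\pm l/w)=\phi(w)e^{-l^2/(2w^2)}$, the difference $d=f-g$ satisfies $d(0)=d'(0)=0$ and
$$d''(l)-d(l)=\frac{2\phi(w)}{w}\big(1-e^{-l^2/(2w^2)}\big)\ge0 .$$
Therefore $d(l)=\int_0^l\sinh(l-t)\,(d''-d)(t)\,dt\ge0$. $\square$

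## S.3 Proof of Theorem 1

For $n\le(20/\alpha)^3$ this is the classical guarantee for independent observations (Paul and Kuchibhotla, 2024, Theorem 1). Otherwise $20\nu^2<\alpha$, $n>8000$, and $\ell:=k+1\le1.005\,n^{2/3}$.

**Revealing the signs.** Let $Q_i$ be the quantile function of $X_i$, and let $U_i$ be independent uniform variables. Then
$$X_i^-:=Q_i(U_i/2)\ \le\ \theta_0\ \le\ X_i^+:=Q_i((1+U_i)/2).$$
Take independent fair signs $e_i$. We may assume that $X_i=X_i^-$ if $e_i=1$ and $X_i=X_i^+$ otherwise. Let $R=\#\{i:e_i=1\}$, so that $s_R=n^{-1/2}\sum_ie_i$. Condition on all the $X_i^\pm$.

First inspect signs in decreasing order of $X_i^-$ until $\ell$ signs equal to $1$ have been seen. Then inspect signs in increasing order of $X_i^+$ until $\ell$ signs equal to $-1$ have been seen. Break ties by index, and stop a pass if it exhausts the sample. Let $N$ be the number of distinct signs inspected, $\sqrt n\,\mu$ their sum, and $\mathcal G$ the information revealed. Given $\mathcal G$, the other signs are independent and fair.

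The length of each pass is stochastically at most a negative binomial variable with mean $2\ell$ and variance $2\ell$. Hence
$$\mathbb EN/n\le4.02\,\nu^2,\qquad \mathbb EN^2/n^2\le16.2\,\nu^4 .$$
Also, $\sqrt n\,\mu$ is a simple random walk $S_j$ at the bounded stopping time $N$. The martingales $S_j^2-j$ and $S_j^4-6jS_j^2+3j^2+2j$ give $\mathbb ES_N^2=\mathbb EN$ and $\mathbb ES_N^4\le6(\mathbb EN^2\,\mathbb ES_N^4)^{1/2}$. Thus
$$\mathbb E\mu^2\le4.02\,\nu^2,\qquad\mathbb E\mu^4\le584\,\nu^4 .$$

**The shift at $\theta_0$.** On $\{N\le n/2\}$ both passes succeed, and they reveal the values $X_{(R-k)},\dots,X_{(R+k+1)}$. Let $s^*$ be the least point of $[s_R,s_{R+1}]$ with $x(s^*)=\theta_0$. The function $y\mapsto x(s^*+y)$ on $[-T,T]$ is determined by the revealed values and $\theta_0$. Steps 1–3 of the algorithm commute with translations of the rank axis, so $b^*=b(s^*)$ is $\mathcal G$-measurable.

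Since $|s^*-s_R|\le\sigma$, the interval can miss $\theta_0$ only on
$$\{N>n/2\}\ \cup\ \{|s_R|>T-\sigma\}\ \cup\ \{N\le n/2,\ |s_R-b^*|>c_n(b^*)\}.$$
By Markov's inequality for the second moments, the first two events have probabilities at most $3.3\nu^2$ and $0.3\nu^2$.

**The third event.** Work on $\{N\le n/2\}$, and first suppose that $\Delta_n(b^*)<\alpha$. Put $\tau^2=1-N/n$ and $c=c_n(b^*)$. We make three replacements in the conditional probability, using $\sup_y|y\phi(y)|\le1/4$.

- Replacing $s_R$ by $\mu+\tau Z$ costs at most $2\sqrt{2/n}$, by the Berry–Esseen theorem with constant one.
- Replacing $\tau$ by $1$ costs at most $\frac12\log(1/\tau)\le N/(2n)$.
- Replacing $\mu$ by $0$ costs at most $|b^*\mu|/2+\mu^2/4$, because $|\partial_d\mathbb P(|Z-d|>c)|\le|d|/2$.

Young's inequality gives $|b^*\mu|/2\le\nu^{2/3}|b^*|^{4/3}+\mu^4/(64\nu^2)$. Together with Lemma 1, this yields
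$$\mathbb P(|s_R-b^*|>c\mid\mathcal G)\le\alpha-20\nu^2+2\sqrt{2/n}+\frac N{2n}+\frac{\mu^2}4+\frac{\mu^4}{64\nu^2}.$$
The right side is positive, so the bound also holds when $\Delta_n(b^*)\ge\alpha$, where the left side is zero. Taking expectations, the total miscoverage is at most
$$\alpha-20\nu^2+(3.3+0.3+0.7+2.1+1.1+9.2)\nu^2\le\alpha.\qquad\square$$

## S.4 Proof of Theorem 2

By equivariance, we may multiply the data by $2M\sqrt n$. In this section $x(\cdot)$ refers to the rescaled data, so the oracle width is $2z$. We show that a decomposition of $x$ controls the width (Lemma 3), and that this decomposition is likely to exist (Lemma 4).

**Lemma 3.** *There are $K,\iota_0>0$, depending only on $\alpha$, with the following property. Let $\iota\le\iota_0$ and $\iota^{-4}n^{-1/3}\le\varepsilon\le\iota^4$. Suppose that on $[-2T,2T]$,*
$$x(s)=s+\xi(s)+W(s),\qquad\int(\xi')^2\le4c_*\varepsilon^{3/2},\qquad|W|\le\iota\sqrt\varepsilon, \tag{E.1}$$
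*with $\xi$ absolutely continuous. Then $|\mathrm{WR}-1|\le(1+K\iota)\varepsilon$.*

*Proof.* Implied constants depend only on $\alpha$. The assumptions give $1/T\le\nu\le\iota^2\sqrt\varepsilon$ and $\varepsilon^{3/4}\le\iota\sqrt\varepsilon$. By the Cauchy–Schwarz inequality,
$$|\xi(s)-\xi(s')|\le3\varepsilon^{3/4}|s-s'|^{1/2}. \tag{E.2}$$
Hence every window inside $[-2T,2T]$ satisfies
$$m_w=1+O(\iota\varepsilon),\qquad V_w=(m_w-1)+m_w\xi'+m_wW'. \tag{E.3}$$

*Step 1: a bound on $\lambda_w$.* Suppose $\lambda\in[\varepsilon,2\varepsilon]$ is not feasible. On some interval, the solution $b$ of (2) then moves from $\sqrt{2\lambda}$ to $-\sqrt{2\lambda}$ while staying between these values.

Put $y=b+m_wW$ and $\lambda'=\lambda-K_1\iota\varepsilon$. We have $|y-b|\le2\iota\sqrt\varepsilon$ and $|y^2-b^2|=O(\iota\varepsilon)$. If the constant $K_1$ is large enough, $y$ starts above $\sqrt{2\lambda'}$, ends below $-\sqrt{2\lambda'}$, and satisfies
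$$m_w\xi'\ \ge\ (\lambda'-y^2/2)-y' .$$
Pass to a subinterval on which $y$ moves from $\sqrt{2\lambda'}$ to $-\sqrt{2\lambda'}$ with $\lambda'-y^2/2\ge0$. There,
$$(m_w\xi')^2\ge-4(\lambda'-y^2/2)\,y' .$$
This is trivial where $y'\ge0$, and it follows from the arithmetic–geometric mean inequality where $y'<0$. Integration gives
$$4c_*m_w^2\varepsilon^{3/2}\ \ge\ 4\int_{-\sqrt{2\lambda'}}^{\sqrt{2\lambda'}}(\lambda'-y^2/2)\,dy=4c_*(\lambda')^{3/2}.$$
So $\lambda\le(1+O(\iota))\varepsilon$. The grid in the algorithm has mesh $1/n\le\iota\varepsilon$, and therefore
$$\lambda_w\le(1+O(\iota))\varepsilon\le2\varepsilon. \tag{E.4}$$

*Step 2: a bound on $b_w$.* Feasibility gives $b_w\ge-2\sqrt\varepsilon$. By (E.2) and (E.3), $|\int_IV_w|\le3\varepsilon|I|+3\sqrt\varepsilon$ for every subinterval $I$ of the window. The solution starts below $4\sqrt\varepsilon$, and above that level $\lambda_w-b_w^2/2\le-6\varepsilon$. Integrating (2) from the last visit to $4\sqrt\varepsilon$ shows that $b_w\le7\sqrt\varepsilon$. Consequently $|b_w|\le7\sqrt\varepsilon$, and $|b|\le7\sqrt\varepsilon$ on $[-T,T]$.

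*Step 3: the averaged equation.* Let a bar denote the average over $w\in[s-T,s]$. By Fubini's theorem, $b$ is absolutely continuous, and almost everywhere
$$b'(s)=1-\overline{m_w}\,x'(s)+\overline{\lambda_w}-\tfrac12\overline{b_w(s)^2}+\frac{b_s(s)-b_{s-T}(s)}{T}.$$
The last term is $O(\iota\varepsilon)$. On $I_0=[-z-1,z+1]$ the function $x$ is non-decreasing, with total increase $O(1)$. Thus, for $t_1<t_2$ in $I_0$,
$$x(t_2)-x(t_1)=\big[s-b(s)\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\Big(\overline{\lambda_w}-\tfrac12\overline{b_w^2}\Big)ds+O(\iota\varepsilon). \tag{E.5}$$
The integral is $O(\varepsilon)$. Comparing (E.5) with (E.1) and (E.2) gives $|b(t_2)-b(t_1)|=O(\iota\sqrt\varepsilon)$. Hence
$$b(s)^2=b(0)^2+O(\iota\varepsilon)\qquad\text{on }I_0. \tag{E.6}$$

*Step 4: the width.* For $|s|\le T$ we have $\Delta_n(b(s))=O(\iota\varepsilon)$, so
$$c_n(b(s))+\sigma=z\{1+b(s)^2/2\}+O(\iota\varepsilon).$$
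Every accepted $s$ therefore belongs to
$$\{s\in I_0:|s-b(s)|\le c\},\qquad c=z\{1+b(0)^2/2\}+K_2\iota\varepsilon,$$
for a suitable constant $K_2$. Let $t_1$ and $t_2$ be the least and greatest points of this set. By Step 2, $t_2-t_1=2z+O(\sqrt\varepsilon)$. Jensen's inequality gives $\overline{b_w^2}\ge b^2$, so (E.4)–(E.6) imply
$$x(t_2)-x(t_1)\le2c+2z\{\varepsilon-b(0)^2/2\}+O(\iota\varepsilon)=2z\{1+\varepsilon+O(\iota\varepsilon)\}.$$
The minimum length imposed by the algorithm is $2z/m_0=2z\{1+O(\iota\varepsilon)\}$. Both bounds on $\mathrm{WR}$ follow. $\square$

**Lemma 4.** *Fix a sufficiently small $\iota>0$, and put $L=\sqrt n\,\varepsilon^{3/2}$. There is $A=A(\iota,M,C,\eta)$ such that, for $An^{-1/3}\le\varepsilon\le1/A$ and $F\in\mathcal F$, a decomposition (E.1) exists with probability at least $1-e^{-(1-4\iota)c_*L}$.*

*Proof.* Taking $A$ large makes $n$ and $L$ large and $\varepsilon$ small. Write the original order statistics as $Q(U_{(r)})$, where $Q$ is the quantile function, $U_{(r)}=\Gamma_r/\Gamma_{n+1}$, and $\Gamma_r$ are partial sums of independent standard exponential variables. Doob's inequality and the exponential moment bound give
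$$\mathbb P\Big(\max_{i\le j}|\Gamma_i-i|>y\Big)\le2e^{-y^2/(8j)},\qquad0<y\le j. \tag{E.7}$$

*Reduction to a random walk.* By the Dvoretzky–Kiefer–Wolfowitz inequality and (E.7), outside an event of probability $4e^{-4L}$,
$$\max_r|U_{(r)}-r/n|+|\Gamma_{n+1}/n-1|=O(\sqrt{L/n}).$$
For $|s_r|\le3T$, this gives $|U_{(r)}-1/2|=O(\nu^2+\sqrt{L/n})$. Condition (1) implies $M\{Q(1/2+u)-\theta_0\}=u+O(u^2)$, uniformly over $\mathcal F$. So, up to an additive constant,
$$x(s_r)=2\sqrt n\,U_{(r)}+O(\nu+\varepsilon^{3/2}).$$
The increments of $2\sqrt n\,U_{(r)}$ over this range are $O(T+\sqrt L)$. Multiplying them by $\Gamma_{n+1}/n$ turns them into increments of $\sigma\Gamma_r$ and changes them by $O(\varepsilon^{3/4})$.

Let $\zeta$ be the linear interpolation of $\zeta(s_r)=\sigma(\Gamma_r-r)$. For large $A$ and a suitable random constant $x_0$, we obtain
$$|x(s)-x_0-s-\zeta(s)|=O(\nu+\varepsilon^{3/4})\le\tfrac12\iota\sqrt\varepsilon\qquad\text{on }[-2T,2T].$$

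*Fine scales.* Cover $[-2T,2T]$ by $J$ consecutive blocks of $j=\lceil\iota^3\sqrt{n/\varepsilon}\,\rceil$ spacings each, where $J=O(\iota^{-3}L^{1/3})$. Let $\xi-x_0$ interpolate $\zeta$ linearly between the block endpoints. Apply (E.7) to each block with $y=\iota\sqrt{n\varepsilon}/8$. It shows that $|x_0+\zeta-\xi|\le\iota\sqrt\varepsilon/2$, except with probability at most
$$2Je^{-L/(1024\iota)}\le2Je^{-4L}.$$
This gives the bound on $W$ in (E.1).

*Energy.* Let $G\in\mathbb R^J$ list the centred block sums of the exponential variables, each divided by $\sqrt j$. Then $\int(\xi')^2\le\sigma\|G\|^2$, so it suffices that $\|G\|^2\le2c_*L$.

If this fails, some vector $a$ in a fixed $\iota$-net of the unit sphere, of size at most $(3/\iota)^J$, satisfies
$$\langle a,G\rangle>y_1:=(1-\iota)\sqrt{2c_*L}.$$
In $y_1\langle a,G\rangle$, each exponential variable has a coefficient of absolute value at most $y_1/\sqrt j=O(\iota^{-3/2}\varepsilon)$. For large $A$ we therefore have $\log\mathbb Ee^{y_1\langle a,G\rangle}\le(1+\iota)y_1^2/2$. By Chernoff's bound, the total probability of all the exceptional events is at most
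$$(4+2J)e^{-4L}+(3/\iota)^Je^{-(1-\iota)^3c_*L}.$$
Since $J=O(\iota^{-3}L^{1/3})$ and $c_*<2$, this is at most $e^{-(1-4\iota)c_*L}$ for large $L$. $\square$

To obtain Theorem 2, apply both lemmas with a small $\iota'$ in place of $\iota$ and with $\varepsilon/(1+K\iota')$ in place of $\varepsilon$. Choose $\iota'$ so that $(1-4\iota')(1+K\iota')^{-3/2}\ge1-\iota$. $\square$

## S.5 Proof of Theorem 3

Rescale so that $M=1$ and $\eta\le1/4$. Put $L=\sqrt n\,\varepsilon^{3/2}$, and fix a small $\iota'>0$. Constants may depend on $\iota',p,\alpha,C,\eta$, but not on $n$, $\varepsilon$ or the interval. We take $A$ large at the end.

**Step 1: the dip.** The functions $u=\mathrm{sech}(t/\sqrt2)$ and $v=2\,\mathrm{sech}^2(t/\sqrt2)$ satisfy $2u''+vu=u$ and $\int v^2=4c_*$. In particular, $\int\{(v-1)u^2-2(u')^2\}=0$. Multiply $v$ by $\sqrt{1+\iota'}$, cut both functions off far from the origin, and normalize. This gives smooth, even, non-negative functions $u_0,v_0$, supported in some $[-K,K]$, with
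$$\int u_0^2=1,\qquad\int v_0^2\le4(1+\iota')c_*,\qquad\Theta:=\int\{(v_0-1)u_0^2-2(u_0')^2\}>0 .$$
From now on, $u(t)=\varepsilon^{1/4}u_0(\sqrt\varepsilon\,t)$, $v(t)=\varepsilon v_0(\sqrt\varepsilon\,t)$ and $h(t)=\int_0^t(1-v)$.

**Step 2: two families of distributions.** For $|t|\le(K+1)/\sqrt\varepsilon$, let $\theta_t=t/(2\sqrt n)$. Then $|\theta_t|=O(\nu^2L^{-1/3})\le\nu^2/2$.

Let $G_t$ have density $1-v(2\sqrt n\,y)$ on $[-\nu^2,\nu^2]$. This part does not depend on $t$, and its mass is some $q\le2\nu^2$. Spread the remaining masses
$$\frac{1-q}2-\frac{h(t)}{2\sqrt n}\qquad\text{and}\qquad\frac{1-q}2+\frac{h(t)}{2\sqrt n}$$
uniformly on $[-1/2,-\nu^2]$ and $[\nu^2,1/2]$, respectively. Define $F_t$ in the same way with $v=0$. Both $G_t$ and $F_t$ have median $\theta_t$.

The quantity $|F_t(\theta_t+y)-1/2-y|$ vanishes for $|y|\le\nu^2/2$. For $\nu^2/2<|y|<\eta$, it is at most $3|\theta_t||y|=O(L^{-1/3})y^2$. Hence $F_t\in\mathcal F$ for large $A$.

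Write $dG_t/dF_t=1+g$. The outer masses of the two laws differ by $O(\sqrt{\varepsilon/n})$. Therefore $\|g\|_\infty=O(\varepsilon)$ and
$$n\,\mathbb E_{F_t}g^2\le2(1+\iota')c_*L+O(\varepsilon).$$
For each fixed $r>1$, a Taylor expansion of $(1+g)^r$ now gives
$$\big\|dG_t^n/dF_t^n\big\|_{L^r(F_t^n)}\le\exp\{(r-1)(1+2\iota')c_*L\}. \tag{E.8}$$

**Step 3: a two-point test.** Write $\mathbb P_t$ for sampling from $G_t$, and put $D=2z(1+\varepsilon)$.

A draw from $G_t$ can be generated from a random sign with mean $h(t)/\{(1-q)\sqrt n\}$. With probability $q$, draw from the central part; otherwise let the sign choose the outer part. This rule does not involve $t$. By the Neyman–Pearson lemma, no test of $\mathbb P_{t-D}$ against $\mathbb P_t$ has smaller weighted error than the best threshold test based on the sum of the $n$ signs.

That sum, divided by $\sqrt n$, has mean $h(t)/(1-q)$ and variance $1-O(\nu^4)$. By the Berry–Esseen theorem, its distribution function is within $O(n^{-1/2})$ of the normal one with the same mean and unit variance. Half the difference of the two means is
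$$w_t=\frac{h(t)-h(t-D)}{2(1-q)}=z\{1+\varepsilon-v(t)\}+O(\nu^2+\varepsilon^{3/2}).$$
Apply Lemma 2 with $u_1=u(t-D)$ and $u_2=u(t)$. For every event $E$,
$$u_1^2\,\mathbb P_{t-D}(E)+u_2^2\,\mathbb P_t(E^c)\ge(u_1^2+u_2^2)\{\bar\Phi(w_t)-O(n^{-1/2})\}-\frac{\phi(w_t)}{w_t}(u_1-u_2)^2. \tag{E.9}$$

**Step 4: chaining the tests.** Let $I$ be the given interval multiplied by $2\sqrt n$, so that its length is $2z\,\mathrm{WR}$. Define
$$e^+(t)=\mathbb P_t\{I\subset(t,\infty)\},\quad e^-(t)=\mathbb P_t\{I\subset(-\infty,t)\},\quad\gamma(t)=\mathbb P_t\{[t-D,t]\subset I\}.$$
Validity at $G_t$ gives $e^+(t)+e^-(t)\le\alpha$. For $E=\{I\subset(t-D,\infty)\}$, we have
$$\mathbb P_{t-D}(E)=e^+(t-D),\qquad\mathbb P_t(E^c)\le e^-(t)+\gamma(t).$$
Integrate (E.9) over $t$. The left side is at most $\alpha+\int u^2\gamma$. On the right side, use
$$\bar\Phi(w_t)=\frac\alpha2+z\phi(z)\{v(t)-\varepsilon\}+O(\nu^2+\varepsilon^{3/2}),$$
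together with $v(t)-v(t-D)=O(\varepsilon^{3/2})$ and $\int\{u(t)-u(t-D)\}^2dt\le D^2\int(u')^2$. For large $A$, the result is
$$\int u^2\gamma\ \ge\ 2z\phi(z)\int\{(v-\varepsilon)u^2-2(u')^2\}-O(\nu^2+\varepsilon^{3/2})\ \ge\ z\phi(z)\Theta\,\varepsilon .$$
Now $u^2=O(\sqrt\varepsilon)$, and the support of $u$ is covered by $O(1/\sqrt\varepsilon)$ unit intervals. Hence there are $t_0$ and a constant $c_1>0$ with
$$\int_{t_0}^{t_0+1}\gamma(t)\,dt\ge c_1\varepsilon. \tag{E.10}$$

**Step 5: change of measure.** Let $\pi_\pm$ be the outer masses of $G_{t_0}$, and let $N_\pm$ count the observations in the two outer parts. For $t\in[t_0,t_0+1]$ there is $d\in[0,n^{-1/2}]$ such that
$$\frac{d\mathbb P_t}{d\mathbb P_{t_0}}=\Big(1+\frac d{\pi_+}\Big)^{N_+}\Big(1-\frac d{\pi_-}\Big)^{N_-}\le\Lambda:=\exp\Big\{\frac1{\sqrt n}\Big|\frac{N_+}{\pi_+}-\frac{N_-}{\pi_-}\Big|\Big\}.$$
By Hoeffding's inequality, each moment of $\Lambda$ under $\mathbb P_{t_0}$ is bounded by a constant.

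Put $Y=\min\{(\mathrm{WR}-1-\varepsilon)_+,1\}$. The set of $t$ with $[t-D,t]\subset I$ has length $2z(\mathrm{WR}-1-\varepsilon)_+$. So (E.10) gives
$$c_1\varepsilon\le\max\{2z,1\}\,\mathbb E_{t_0}(\Lambda Y).$$
Fix $p'\in(1,p)$. Hölder's inequality yields $\mathbb E_{t_0}Y^{p'}\ge(c_2\varepsilon)^{p'}$ for a constant $c_2>0$. Apply Hölder's inequality again, using (E.8) with $r=p/(p-p')$:
$$\mathbb E_{F_{t_0}}Y^p\ge(c_2\varepsilon)^p\exp\Big\{-\frac{p}{p-p'}(1+2\iota')c_*L\Big\}.$$
The theorem follows on choosing $\iota'$ small and $p'$ close to one, and then $A$ large. $\square$

## S.6 Proof of Corollary 1

(a) For the upper bound, integrate the tail bound of Theorem 2. Values $\varepsilon>1/A$ contribute at most $e^{-c\sqrt n}$ for some $c>0$. For the lower bound, use Theorem 3 with $p=2$ and $\varepsilon=An^{-1/3}$.

The upper bounds in (b) and (c) follow from Theorem 2 and the identity $c_*^2=32/9$. We turn to the lower bounds.

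(b) Fix $a\in(0,1)$, and define $\varepsilon$ by $c_*\sqrt n\,\varepsilon^{3/2}=a\log(1/\beta_n)$. Choose $p$ and $\iota$ with $(1+\iota)ap/(p-1)<1$. Since $(\varepsilon/A)^p=\beta_n^{o(1)}$, the bound in Theorem 3 eventually exceeds $\beta_n$. Let $a\uparrow1$.

(c) Define $\varepsilon$ by $c_*\sqrt n\,\varepsilon^{3/2}=a\log n$, where $0<a<(\sqrt\kappa-3^{-1/2})^2$. For $p=1+\sqrt{3a}$,
$$\frac p3+\frac{ap}{p-1}=(3^{-1/2}+\sqrt a)^2<\kappa .$$
So for small $\iota$, the bound in Theorem 3 eventually exceeds $\beta_n$. Let $a$ increase to its upper limit. $\square$

## S.7 Proof of Theorem 4

Put $d=1/2-\alpha$. Fix $H>0$, and let $h_1=H$ and $h_2=H+d$. For large $n$, choose $\theta_i$ with $F(\theta_i)=1/2+h_i/\sqrt n$, and define $G_i$ by
$$\frac{dG_i}{dF}(y)=1+a_i\,\mathrm{sgn}(y-\theta_0),\qquad a_i=\frac{2h_i}{\sqrt n-2h_i}.$$
Then $\theta_i$ is a median of $G_i$, and
$$n\chi^2(G_2,G_1)=\frac{n(a_2-a_1)^2}{1-a_1^2}\to4d^2.$$
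By Pinsker's inequality, the total variation distance between $G_1^n$ and $G_2^n$ is at most $\sqrt2\,d+o(1)$.

Let $E$ be the event that the interval contains both $\theta_1$ and $\theta_2$. Validity at $G_1$ and $G_2$ gives, for large $n$,
$$\mathbb P_{G_1}(E)\ge1-2\alpha-\sqrt2\,d-o(1)\ge d/2 .$$
The Cauchy–Schwarz inequality gives $\mathbb P_{G_1}(E)^2\le(1+a_1^2)^n\,\mathbb P_F(E)$. Hence
$$\liminf_{n\to\infty}\mathbb P_F(E)\ge d^2e^{-4H^2}/4>0 .$$
On $E$ the width is at least $\theta_2-\theta_1$. By (3), this means that
$$\mathrm{WR}\ge\frac{(H+d)^{1/\rho}-H^{1/\rho}}{2(z/2)^{1/\rho}}-o(1).$$
Since $\rho<1$, the fraction exceeds any given number once $H$ is large enough. $\square$
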